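\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{The Price of Projection-Free Online Optimization with Delayed Feedback:\\
Small Memory Acts as an Extra Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

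\begin{document}
\maketitle

\begin{abstract}
Edge devices have little memory, receive their feedback late, and often cannot afford projections. We ask how much regret such a device loses by accessing its constraint set $\K\subset\R^m$ only through $k$ linear optimizations per round. With nearly linear memory and an adaptive adversary, we show that the loss equals that of an additional feedback delay of $m^{\Theta(1)}/k$ rounds, up to logarithmic factors. For every horizon $T\ge m$, every algorithm that keeps $S\ge m\log_2T$ bits between rounds has regret $\Omega\bigl((m^2/S)^{1/4}\sqrt{T/k}\bigr)$. Quadratic memory is therefore necessary to match gradient descent with one call per round. Conversely, $O(m)$ stored numbers suffice for regret $O(\sqrt B)+\widetilde O(m^{3/4}\sqrt{T/k})$, where $B$ is the unknown total delay. The losses need not be smooth, and the delay term is free of the dimension. The same additive bound holds on a network, with the best known dependence on the spectral gap, using one gradient, one linear optimization and one exchange per round.
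\end{abstract}

\noindent\textbf{Keywords:} Online Learning $\cdot$ Delayed Feedback $\cdot$ Frank-Wolfe Algorithm $\cdot$ Memory Lower Bounds $\cdot$ Distributed Learning

\section{Introduction}

A device that learns at the edge of a network must act before the consequences of its earlier decisions are known, and it must do so with modest resources. Nguyen, Thang and Trystram~\cite{NTT} proposed Frank-Wolfe methods for this situation. These methods replace projections by linear optimization over the constraint set. For smooth losses, their regret has the optimal order $\sqrt B$ in the total delay $B$. However, each round takes $\sqrt T$ linear optimizations, gradients and exchanges, each agent stores at least $\sqrt T$ vectors, and the factor in front of $\sqrt B$ grows with the dimension.

This leaves open the question behind their work: can a device that is actually small be projection-free at no cost in regret? We show that the answer depends on the delay. If the delay exceeds a fixed power of the dimension, it can. If the delay is below another fixed power, no algorithm with nearly linear memory can.

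\paragraph{Model.}
In round $t\in[T]$ an agent plays $\bm x_t$ in a convex set $\K\subset\R^m$. The adversary sees $\bm x_t$ and then chooses a convex loss $f_t$. A subgradient $\bm g_t$ of $f_t$ at $\bm x_t$ arrives, without a time stamp, at the end of round $t+d_t-1$, where $d_t\ge1$. We write $\mathcal F_t=\{s:s+d_s-1=t\}$. The delays satisfy $\sum_td_t\le B$, and the agent knows neither the delays nor $B$. The regret is
\[
\Reg=\sum_{t=1}^Tf_t(\bm x_t)-\min_{\bm u\in\K}\sum_{t=1}^Tf_t(\bm u).
\]
In the distributed setting, $n$ agents occupy the vertices of a connected graph and exchange messages with their neighbors once per round. Agent $i$ has its own decisions $\bm x_t^i$, losses $f^i_t$, subgradients $\bm g_t^i$ and delays $d_t^i$. With $F_t=\frac1n\sum_if_t^i$ and $\frac1n\sum_{i,t}d_t^i\le B$, the regret is
\[
\Reg=\max_i\sum_{t=1}^TF_t(\bm x^i_t)-\min_{\bm u\in\K}\sum_{t=1}^TF_t(\bm u).
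\]

\subsection{Our contribution}

Let $G$ bound the subgradients and let $D$ bound the diameter of $\K$.
\begin{itemize}
\item \emph{A lower bound in terms of memory} (Theorem~\ref{thm:lower}). Every randomized learner with $k$ linear optimizations per round and $S$ bits of memory has regret $\Omega(GD(m^2/S)^{1/4}\sqrt{T/k})$. Its queries and its computation are unrestricted. To our knowledge, this is the first lower bound that separates linear optimization from projection when $T$ is an arbitrarily large power of $m$.
\item \emph{An upper bound of the same form} (Theorem~\ref{thm:central}). With $O(m)$ stored numbers and $O(m)$ arithmetic per call, regret $3GD\sqrt B+\widetilde O(GDm^{3/4}\sqrt{T/k})$ is attainable.
\item \emph{Networks} (Theorem~\ref{thm:dist}). With one call per agent and round, the regret is that of the best known projection-based method, plus a term that depends on neither the delays nor the graph.
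\end{itemize}
The first two results combine as follows. Let $\mathcal R^*$ be the minimax expected regret of a single agent whose delays are at most $d$ and whose memory is $C_0m\log_2(kT)$ bits, in the model of Section~\ref{sec:lower}. For absolute constants $c,C,C_0>0$, all $m\ge2$ and all $T\ge\max\{m,d\}$,
\begin{equation}\label{eq:main}
c\,\sqrt{\Bigl(d+\frac{m^{1/2}}{k\sqrt{\log(kT)}}\Bigr)T}
\;\le\;\frac{\mathcal R^*}{GD}\;\le\;
C\,\sqrt{\Bigl(d+\frac{m^{3/2}\log(kT)}{k}\Bigr)T}.
\end{equation}
With projections the minimax regret is of order $GD\sqrt{dT}$, so giving them up amounts to an extra delay. The two sides of \eqref{eq:main} agree in $d$, $k$ and $T$ up to logarithms. We do not determine the exponent of $m$.

\begin{table}[ht]
\centering\small
\caption{Resources per agent and regret for $G=D=1$. Here $\rho$ is the spectral gap. Memory is counted in real numbers, except in the last row. The results of this paper are in bold.}
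\medskip
\begin{tabular}{lcccl}
\toprule
Algorithm & Distributed & Calls per round & Memory & Regret\\
\midrule
DGD \cite{QK} & -- & projection & $O(m)$ & $O(\sqrt B)$\\
Qiu et al.\ \cite{QZA} & Yes & projection & $O(m)$ & $\widetilde O(\sqrt B+\rho^{-1/4}\sqrt T)$\\
DOFW \cite{WTZ} & -- & $1$ on average & $O(m)$ & $O(T^{3/4}+dT^{1/4})$\\
DeLMFW \cite{NTT} (smooth) & -- & $\sqrt T$ & $\Omega(m\sqrt T)$ & $O(\sqrt{mB})$\\
De2MFW \cite{NTT} (smooth) & Yes & $\sqrt T$ & $\Omega(m\sqrt T)$ & $\mathrm{poly}(n,1/\rho)\sqrt{mB}$\\
\textbf{Algorithm \ref{alg:central}} & -- & $k$ & $O(m)$ & $O(\sqrt B)+\widetilde O(m^{3/4}\sqrt{T/k})$\\
\textbf{Algorithm \ref{alg:dist}} & Yes & $1$ & $O(m)$ & $O(\sqrt B)+\widetilde O((\rho^{-1/4}+m^{3/4})\sqrt T)$\\
\textbf{Lower bound} & -- & $k$ & $S$ bits & $\Omega((m^2/S)^{1/4}\sqrt{T/k})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Online optimization with delayed feedback.}
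Weinberger and Ordentlich~\cite{WO} established the rate $\sqrt{dT}$ for a constant delay, and Quanrud and Khashabi~\cite{QK} obtained $\sqrt B$ for adversarial delays. Delay-adaptive learning rates appear in~\cite{JGS}. The closest projection-free results are DOFW~\cite{WTZ} and the algorithms of~\cite{NTT}, which build on Meta-Frank-Wolfe~\cite{CHHK}.

\paragraph{Distributed online optimization.}
Wan et al.~\cite{WWSZ} obtained the nearly optimal network term $\rho^{-1/4}\sqrt T$ by running accelerated gossip in blocks. Qiu, Zhang and Achddou~\cite{QZA} added unknown delays by also gossiping the number of missing gradients, and they proved a corresponding lower bound. Their algorithm projects onto $\K$. We borrow both devices.

\paragraph{Projection-free learning.}
With one call per round, Online Frank-Wolfe has regret $O(T^{3/4})$~\cite{HK}, and a sampled perturbed leader has regret $O(\sqrt m\,T^{2/3})$ on smooth losses~\cite{HM}. Recent work~\cite{Sinha,WGKT,Agg} shows that $T^{3/4}$ is the optimal dimension-free rate. The dimension of these hard instances grows with the horizon; it is of order $\sqrt{T}\log T$ in~\cite{Agg}. They give nothing beyond $\sqrt T$ when $T$ is a large power of $m$. In that regime, cutting-plane reductions~\cite{LSV} can simulate projections, but they store $m\times m$ matrices.

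\paragraph{Memory in convex optimization.}
Woodworth and Srebro~\cite{WS} raised the question of memory in offline first-order optimization. Lower bounds based on a hidden random matrix were proved by Marsden et al.~\cite{MSSV}; see~\cite{MNS} for recent progress. Our lower bound also hides a random matrix. It further uses the orthogonal adversary of Abernethy et al.~\cite{ABRT}, and a cube coupled with nearly orthogonal vectors, in the spirit of Aggarwal's product of a cube and a simplex~\cite{Agg}.

\section{Linear-Memory Algorithms under Delayed Feedback}

Section~\ref{sec:prelim} gives the assumptions and an online learner for the problem without delays. Sections~\ref{sec:central} and~\ref{sec:dist} use that learner as a black box in the centralized and distributed settings. Proofs that are not given here are in the supplementary material.

\subsection{Preliminaries}\label{sec:prelim}

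Vectors are in boldface and $\norm\cdot$ is the Euclidean or operator norm. We put $\dir(\bm x)=\bm x/\norm{\bm x}$, with $\dir(\bm0)=\bm0$, and $\clip(x)=\max\{-1,\min\{1,x\}\}$. The map $\Pi(\bm x)=\min\{\norm{\bm x},D\}\dir(\bm x)$ rescales a vector into the ball of radius $D$. It does not involve $\K$.

\begin{assumption}\label{as:set}
The set $\K$ is compact and convex, has diameter at most $D$, and contains a known point, taken to be $\bm0$. It is accessed by calls that return a point of $\argmax_{\bm x\in\K}\ip{\bm\theta,\bm x}$ for a chosen $\bm\theta$.
\end{assumption}

\begin{assumption}\label{as:lip}
The losses are convex and $G$-Lipschitz on $\K$, and the observed subgradients have norm at most $G$.
\end{assumption}

\paragraph{A tilted Frank-Wolfe learner.}
Let $\bm U$ be uniform on $(-1,1)^m$ and put $Z_j=\ln\frac{1+U_j}{1-U_j}$, so that $\bm Z$ has independent logistic coordinates. Let $\bm v$ be the reply to the query $\bm\theta+\bm Z$, and define
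\[
h(\bm\theta)=\max_{\bm x\in\K}\ip{\bm\theta,\bm x},\qquad
\Phi(\bm\theta)=\E\,h(\bm\theta+\bm Z),\qquad
\bm\mu=\nabla\Phi,\qquad H=\nabla^2\Phi .
\]
Then $\bm\mu=\E\bm v$ is the mean of the perturbed leader, which has low regret~\cite{KV,ALST} but is expensive to estimate. Algorithm~\ref{alg:tfw} makes one Frank-Wolfe step toward one sample $\bm v$. It correlates the step size with the perturbation, which adds a drift along $-H\bm g$ to the expected step.

\begin{algorithm}[ht]
\small
\textbf{Input}: number of steps $N$. Set $\gamma=1/(4m^{1/4}\sqrt N)$, $L_N=\min\{m,\,\ln(16\sqrt mN)\}^{1/2}$ and $\bm\theta_1=\bm z_1=\bm0$.
\begin{algorithmic}[1]
\FOR{$t=1$ to $N$}
\STATE Output $\bm z_t$ and receive a vector $\bm g_t$ with $\norm{\bm g_t}\le G$
\STATE Draw a fresh pair $(\bm U_t,\bm Z_t)$ and compute $\bm v_t\in\argmax_{\bm x\in\K}\ip{\bm\theta_t+\bm Z_t,\bm x}$
\STATE $a_t\gets\gamma\bigl(1-\clip(\ip{\bm g_t,\bm U_t}/(L_NG))\bigr)$
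\STATE $\bm z_{t+1}\gets(1-a_t)\bm z_t+a_t\bm v_t$ \quad and \quad $\bm\theta_{t+1}\gets\bm\theta_t-\frac{\gamma}{2L_NG}\,\bm g_t$
\ENDFOR
\end{algorithmic}
\caption{Tilted Frank-Wolfe (TFW)}\label{alg:tfw}
\end{algorithm}

The sampling error in $\bm z_t$ can be of order $N^{-1/4}$, which is too large to pay for in every step. But an adversary who aligns $\bm g_t$ with this error also reduces it, through the drift. The next lemma says that in every direction the drift is strong enough for the noise in that direction.

\begin{lemma}\label{lem:cov}
For every $\bm\theta$, $\Cov(\bm v)\preceq4D\,H(\bm\theta)$.
\end{lemma}

\begin{lemma}\label{lem:tfw}
Suppose that each $\bm U_t$ is independent of $\bm g_t$ and of everything that precedes it. Then $\bm z_t\in\K$ for all $t$, and
\[
\E\max_{\bm u\in\K}\sum_{t=1}^N\ip{\bm g_t,\bm z_t-\bm u}\le25\,L_N\,m^{3/4}GD\sqrt N .
\]
\end{lemma}

\subsection{Centralized Algorithm}\label{sec:central}

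Feeding delayed gradients to TFW would multiply $\sqrt B$ by a power of $m$. Algorithm~\ref{alg:central} therefore never shows them to TFW. They go to a dual averaging iterate $\bm y_t$, which lives in a ball and ignores $\K$. The iterates $\bm y$ and $\bm z$ are pulled toward each other by a force $\bm\lambda$, which the agent computes itself, without delay. This resembles the distance penalty of Cutkosky and Orabona~\cite{CO} and the auxiliary variable of Asgari and Neely~\cite{AN}. Here an online learner takes the place of the nearest point of $\K$.

\begin{lemma}\label{lem:split}
If $\norm{\bm g}\le G$ and $\bm\lambda=G\dir(\bm y-\bm z)$, then for all $\bm u$,
\[
\ip{\bm g,\bm z-\bm u}\le\ip{\bm g+\bm\lambda,\bm y-\bm u}+\ip{-\bm\lambda,\bm z-\bm u}.
\]
\end{lemma}
Indeed, the right side minus the left side is $\ip{\bm g,\bm y-\bm z}+G\norm{\bm y-\bm z}\ge0$.

\begin{algorithm}[ht]
\small
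\textbf{Input}: horizon $T$, calls per round $k$, one copy of TFW with $N=kT$. Set $\bm s_1=\bm0$ and $B_0=0$.
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE $\sigma_t\gets$ number of earlier rounds whose feedback is still missing; \quad $B_t\gets B_{t-1}+1+\sigma_t$
\STATE $\bm y_t\gets\Pi(-\alpha_t\bm s_t)$, where $\alpha_t=D/(2G\sqrt{B_t})$
\FOR{$j=1$ to $k$}
\STATE Read the output $\bm z_{t,j}$ of TFW, set $\bm\lambda_{t,j}\gets G\dir(\bm y_t-\bm z_{t,j})$, and feed $-\bm\lambda_{t,j}$ to TFW
\ENDFOR
\STATE Play $\bm x_t=\frac1k\sum_j\bm z_{t,j}$ and set $\bm\lambda_t\gets\frac1k\sum_j\bm\lambda_{t,j}$ (both are running sums)
\STATE $\bm s_{t+1}\gets\bm s_t+\bm\lambda_t+\sum_{s\in\mathcal F_t}\bm g_s$
\ENDFOR
\end{algorithmic}
\caption{Delayed TFW}\label{alg:central}
\end{algorithm}

\begin{theorem}\label{thm:central}
Under Assumptions~\ref{as:set} and~\ref{as:lip}, Algorithm~\ref{alg:central} plays in $\K$ and satisfies
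\[
\E\,\Reg\le3GD\sqrt B+25\,L_{kT}\,m^{3/4}GD\sqrt{T/k}.
\]
\end{theorem}

\paragraph{Discussion.}
Since $L_N\le\sqrt m$ and $T\le B$, the regret for $k=1$ is $O(\sqrt B)$ in each fixed dimension, with no logarithm. This is the rate of~\cite{NTT}, without smoothness and with $\sqrt T$ times fewer calls, gradients and stored vectors. When $kB/T\ge m^{3/2}L_{kT}^2$, the bound is at most $28GD\sqrt B$, which is optimal up to an absolute constant. Appendix~\ref{app:bits} shows that $O(m\log(kT))$ bits suffice when $T\ge m$.

\subsection{Distributed Algorithm}\label{sec:dist}

Let $\mathbf W$ be a symmetric doubly stochastic matrix supported on the edges of the graph and the diagonal. Suppose that its second-largest eigenvalue is at most $1-\rho$, where $\rho\in(0,1]$ is known. Put $\tau=\lceil\rho^{-1/2}\log_2(4n)\rceil$ and $\mathbf J=\frac1n\bm1\bm1^\top$. We use standard Chebyshev acceleration~\cite{SBBLM}.

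\begin{lemma}\label{lem:gossip}
There is a symmetric matrix $\mathbf P$ with $\mathbf P\bm1=\bm1$ and $\norm{\mathbf P-\mathbf J}\le\frac1{2n}$ that the agents can apply to their local vectors in $\tau$ exchanges, each storing $O(1)$ vectors. Its entries lie in $[\frac1{2n},\frac3{2n}]$, and the graph has diameter at most $\tau$.
\end{lemma}

Since its entries are positive, applying $\mathbf P$ preserves feasibility. Algorithm~\ref{alg:dist} works in blocks of $\tau$ rounds. Each agent runs a private copy of TFW that follows its dual averaging iterate, and it plays a network average of earlier TFW outputs. The learning rate is obtained by flooding a maximum, so all agents use exactly the same one.

\begin{algorithm}[ht]
\small
\textbf{Input}: horizon $T$, an independent copy of TFW with $N=T$. Set $\bm x^i_1=\bm s^i_1=\bar{\bm z}^i_0=\bm\ell^i_0=\bm0$, $Q^i_0=0$ and $\widehat Q_{-1}=\widetilde Q^i_0=\tau$.
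\begin{algorithmic}[1]
\FOR{each block $b=1,2,\dots$}
\STATE $q^i_b\gets\tau+{}$number of missing gradients of agent $i$; \quad $Q^i_b\gets Q^i_{b-1}+q^i_b$
\STATE $\bm y^i_b\gets\Pi(-\alpha_b\bm s^i_b)$, where $\alpha_b=D/\bigl(G(\tau\widehat Q_{b-2})^{1/2}\bigr)$
\FOR{each round $t$ of the block}
\STATE Play $\bm x^i_b$. Read $\bm z^i_t$ from TFW, set $\bm\lambda^i_t\gets4G\dir(\bm y^i_b-\bm z^i_t)$, and feed $-\bm\lambda^i_t/4$ to TFW
\ENDFOR
\STATE Meanwhile, use the $\tau$ exchanges of the block to compute\\
$\bm x^i_{b+1}=\sum_jP_{ij}\bar{\bm z}^j_{b-1}$, \ $\bm s^i_{b+1}=\sum_jP_{ij}(\bm s^j_b+\bm\ell^j_{b-1})$, \ $\widetilde Q^i_b=\sum_jP_{ij}Q^j_b$, \ $\widehat Q_{b-1}=\max_j\widetilde Q^j_{b-1}$
\STATE $\bar{\bm z}^i_b\gets$ mean of $\bm z^i_t$ over the block
\STATE $\bm\ell^i_b\gets$ sum of the $\bm\lambda^i_t$ of the block and of the gradients received during the block
\ENDFOR
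\end{algorithmic}
\caption{Distributed Delayed TFW (agent $i$)}\label{alg:dist}
\end{algorithm}

\begin{theorem}\label{thm:dist}
Under Assumptions~\ref{as:set} and~\ref{as:lip}, Algorithm~\ref{alg:dist} plays in $\K$ and, for an absolute constant $C$,
\[
\E\,\Reg\le C\,GD\sqrt{B+\tau T}+100\,L_T\,m^{3/4}GD\sqrt T .
\]
Each agent stores $O(m)$ numbers. In each round it makes one call and sends $O(m)$ numbers to each neighbor.
\end{theorem}

\section{A Lower Bound for Small Memory}\label{sec:lower}

A \emph{$(k,S)$-learner} makes at most $k$ calls in each round and carries at most $S$ bits from one round to the next. It knows $m,T,G,D$ and the current round, and it has free access to a private random seed. Within a round it may compute any measurable function, with unlimited space and precision. To allow for rounding, we only require that its decisions lie within distance $D/T$ of $\K$ almost surely.

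\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $T\ge m\ge2$, $k\ge1$ and $S\ge m\log_2T$. For every $(k,S)$-learner there are a polytope with a fixed exact oracle and an adversary with linear losses and no delays, satisfying Assumptions~\ref{as:set} and~\ref{as:lip}, such that
\[
\E\,\Reg\ge c\,GD\,\Bigl(\frac{m^2}{S}\Bigr)^{1/4}\sqrt{\frac Tk}.
\]
\end{theorem}

The polytope lies in the graph $\{(\bm w,M\bm w)\}$ of a hidden matrix $M$, so moving in a direction requires knowing the image of that direction under $M$. The adversary picks a coordinate vector $\bm e_j$ and pushes along it for about $m/(k\sqrt S)$ rounds, while keeping its loss vectors essentially orthogonal to the learner's decisions. The learner can stop it only by moving almost exactly along $\bm e_j$, which requires knowing $M\bm e_j$. The vertices are chosen so that a few of them reveal little about this column, and $S$ bits can describe only a few columns. In most epochs the learner is therefore as helpless as if its feedback had been delayed.

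\paragraph{Discussion.}
Taking $T$ to be a large power of $m$, we see that no learner with one call per round and $m^{2-\varepsilon}\,\mathrm{polylog}\,T$ bits can guarantee regret $\widetilde O(\sqrt T)+\mathrm{poly}(m)\,T^{1/2-\varepsilon}$. On our instances, memory is the only obstacle. A learner with $O(m^2)$ stored numbers finds the affine hull of $\K$ in $2m$ calls. This determines $\K$ within the family, after which the learner can run projected gradient descent.

For a deterministic learner, fixing the adversary's coins yields a hard loss sequence that is fixed in advance. A network whose agents have $S$ bits and one call each, and all receive the same losses, is an $(n,nS)$-learner, so the theorem applies to it as well.

Finally, repeating a random sign over each block of $d$ rounds on a segment gives the classical bound $\Omega(GD\sqrt{dT})$~\cite{WO}. Together with Theorem~\ref{thm:lower}, this proves the left side of \eqref{eq:main}. The right side is Theorem~\ref{thm:central} with Appendix~\ref{app:bits}.

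\section{Concluding Remarks}

For an agent with nearly linear memory, replacing projections by linear optimization costs as much as an extra delay that is polynomial in the dimension. This cost adds to the costs of the true delay and of the network, and removing it with one call per round requires quadratic memory. Two questions remain. The first is the exponent of $m$ in \eqref{eq:main}, which lies between $1/2$ and $3/2$. With the present exponent and $k=1$, the term $m^{3/4}\sqrt T$ is below $T^{3/4}$ only when $T>m^3$. The second is whether a randomized learner can escape Theorem~\ref{thm:lower} when the losses are fixed in advance, since our adversary looks at the current decision.

\newpage
\begin{center}\textbf{\large Supplementary Material}\end{center}
\appendix

In Appendices~\ref{app:central} and~\ref{app:dist} we rescale so that $G=D=1$. Since $\bm0\in\K$, every point of $\K$ then has norm at most $1$. Auxiliary notation is local to each appendix.

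\section{Analysis of Algorithms \ref{alg:tfw} and \ref{alg:central}}\label{app:central}

\subsection{Auxiliary Lemmas}

The density of $\bm Z$ is $e^{-V}$, where $V(\bm z)=\sum_j\ln(4\cosh^2(z_j/2))$. Thus $\nabla V(\bm Z)=\bm U$ and $0\preceq\nabla^2V\preceq\frac12I$. The function $h$ is convex and $1$-Lipschitz, and $\bm v=\nabla h(\bm\theta+\bm Z)$ almost surely. Differentiating $\bm\mu(\bm\theta)=\int\nabla h(\bm y)e^{-V(\bm y-\bm\theta)}d\bm y$ and using $\E\,\bm U\bm U^\top=\frac13I$ gives
\begin{equation}\label{eq:basic}
H=\E[\bm v\bm U^\top],\qquad 0\preceq H\preceq\tfrac1{\sqrt3}I,\qquad
\norm{\bm\mu(\bm\theta+\bm\Delta)-\bm\mu(\bm\theta)-H(\bm\theta)\bm\Delta}\le\tfrac12\norm{\bm\Delta}^2 .
\end{equation}
For the last bound, the second derivative of $\bm\mu$ along $\bm\Delta$ is $\E[\bm v(\ip{\bm U,\bm\Delta}^2-\bm\Delta^\top\nabla^2V\bm\Delta)]$, whose norm is at most $(\frac13+\frac12)\norm{\bm\Delta}^2$.

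Write $L=L_N=\min\{m,2\ln(1/\gamma)\}^{1/2}$. We have $\gamma\le\frac14$ and $L\ge1$. Let $X=\ip{\bm g,\bm U}$ with $\norm{\bm g}\le1$. This variable is symmetric and $|X|\le\sqrt m$. Since $\sinh(x)/x\le e^{x^2/6}$, Chernoff's bound gives $\Pr(X>x)\le e^{-3x^2/2}$ for $x\ge0$. Hence $\Pr(X>L+y)\le\gamma^3e^{-3y^2/2}$ for $y\ge0$, and integration gives
\begin{equation}\label{eq:tail}
\Pr(X>L)\le\gamma^3,\qquad\E(X-L)_+\le\gamma^3,\qquad\E(X-L)_+^2\le\gamma^3 .
\end{equation}

In the next two proofs we may assume that $h$ is smooth with bounded Hessian, so that $H=\E\nabla^2h(\bm\theta+\bm Z)$. Indeed, mollification preserves convexity and the Lipschitz constant, which are the only properties of $h$ used. The mollified gradients converge almost everywhere, so $\Cov(\nabla h)$ and $\E[\nabla h\,\bm U^\top]$ converge by dominated convergence.

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
We use the $L^2$ duality method, as in~\cite{CFM}. Let $\norm\cdot_2$ be the $L^2$ norm under the law of $\bm Z$, with the Frobenius norm for matrices. Let $\mathcal L\phi=\tr\nabla^2\phi-\ip{\nabla V,\nabla\phi}$. For smooth $f$ and $\phi\in C_c^\infty$, integration by parts gives $\E[f\mathcal L\phi]=-\E\ip{\nabla f,\nabla\phi}$. We need three standard facts.

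(i) \emph{$\norm{\nabla\phi}_2\le2\norm{\mathcal L\phi}_2$.} The logistic distribution function $F$ and density $p$ satisfy $p=F(1-F)$ and $F(x)/(1-F(x))=e^x$. In dimension one, Hoeffding's covariance identity and Young's convolution inequality give
\begin{align*}
\Var\phi&=\iint F(x\wedge y)(1-F(x\vee y))\,\phi'(x)\phi'(y)\,dx\,dy\\
&=\iint e^{-|x-y|/2}\,(\phi'\sqrt p)(x)\,(\phi'\sqrt p)(y)\,dx\,dy\le4\,\E\,\phi'^2 .
\end{align*}
By tensorization, $\Var\phi\le4\norm{\nabla\phi}_2^2$ in every dimension. Therefore
$\norm{\nabla\phi}_2^2=-\E[(\phi-\E\phi)\mathcal L\phi]\le2\norm{\nabla\phi}_2\norm{\mathcal L\phi}_2$.

(ii) \emph{$\norm{\nabla^2\phi}_2\le\norm{\mathcal L\phi}_2$.} This follows from Bochner's identity $\norm{\mathcal L\phi}_2^2=\norm{\nabla^2\phi}_2^2+\E[\nabla\phi^\top\nabla^2V\nabla\phi]$.

(iii) \emph{The functions $\mathcal L\phi$ are dense among the mean-zero functions in $L^2$.} If $f\in L^2$ is orthogonal to all of them, then $f$ is smooth and $\mathcal Lf=0$ by elliptic regularity. For a smooth cutoff $\chi$ this gives $\norm{\nabla(\chi f)}_2=\norm{f\nabla\chi}_2$. Letting $\chi\uparrow1$ with $\sup\norm{\nabla\chi}\to0$ shows that $f$ is constant.

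Now evaluate the derivatives of $h$ at $\bm\theta+\bm Z$. Integration by parts with the function $\ip{\nabla h,\nabla\phi}$, followed by $\norm{\nabla h}\le1$, (i) and (ii), gives
\[
\E[\nabla\phi^\top\nabla^2h\nabla\phi]
=-\E[\ip{\nabla h,\nabla\phi}\mathcal L\phi]-\E[\nabla\phi^\top\nabla^2\phi\,\nabla h]
\le\norm{\nabla\phi}_2\bigl(\norm{\mathcal L\phi}_2+\norm{\nabla^2\phi}_2\bigr)\le4\norm{\mathcal L\phi}_2^2 .
\]
Fix $\bm u$ and let $f=\ip{\bm u,\nabla h}$. Since $\nabla^2h\succeq0$, the Cauchy--Schwarz inequality gives
\[
|\E[f\mathcal L\phi]|=|\E[\bm u^\top\nabla^2h\nabla\phi]|\le(\bm u^\top H\bm u)^{1/2}\cdot2\norm{\mathcal L\phi}_2 .
\]
By (iii), $\Var f\le4\bm u^\top H\bm u$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $A(\bm\theta)=H(\bm\theta)+\gamma I$. Then $\gamma I\preceq A(\bm\theta)\preceq I$ and $A(\bm\theta+\bm\Delta)\succeq e^{-L\norm{\bm\Delta}}A(\bm\theta)$.
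\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:basic}. Let $\bm u$ and $\bm\Delta$ be unit vectors, $X=\ip{\bm\Delta,\bm U}$ and $\psi=(-X-L)_+$, viewed as functions of $\bm Z$. Since $\partial_{\bm u}^2h\ge0$, the derivative of $\bm u^\top H\bm u$ along $\bm\Delta$ is
\[
\E[X\,\partial_{\bm u}^2h]\ge-L\,\bm u^\top H\bm u-\E[\psi\,\partial_{\bm u}^2h].
\]
Almost everywhere $|\partial_{\bm u}\psi|\le\frac12\mathbb I_{\{X<-L\}}$. Integration by parts and \eqref{eq:tail} give
\[
\E[\psi\,\partial^2_{\bm u}h]=\E\bigl[\partial_{\bm u}h\,(\psi\ip{\bm u,\bm U}-\partial_{\bm u}\psi)\bigr]\le\gamma^{3/2}+\tfrac12\gamma^3\le L\gamma .
\]
So the derivative of $\bm u^\top A\bm u$ along $\bm\Delta$ is at least $-L\,\bm u^\top A\bm u$. Integrating along a segment proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tfw}]
Feasibility holds because $0\le a_t\le2\gamma\le1$. Put $\eta=\gamma/(2L)$ and $\bm\mu_t=\bm\mu(\bm\theta_t)$. Let $\tilde{\bm z}_t$ obey the same recursion as $\bm z_t$, with the same $a_t$ and $\bm v_t$, but starting from $\tilde{\bm z}_1=\bm\mu_1$. With $\bm e_t=\tilde{\bm z}_t-\bm\mu_t$ we have
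\[
\bm z_t-\bm u=(\bm z_t-\tilde{\bm z}_t)+(\bm\mu_t-\bm u)+\bm e_t .
\]
We bound the contribution of each term. Let $\E_t$ denote expectation over $\bm U_t$ alone.

\emph{The starting point.} By symmetry $\E_ta_t=\gamma$. Hence $\E\norm{\bm z_t-\tilde{\bm z}_t}\le(1-\gamma)^{t-1}$, and the first term contributes at most $1/\gamma$.

\emph{The mean.} By \eqref{eq:basic}, $\Phi(\bm\theta_{t+1})\le\Phi(\bm\theta_t)-\eta\ip{\bm g_t,\bm\mu_t}+\eta^2/2$. Also $\Phi(\bm\theta_{N+1})\ge\ip{\bm\theta_{N+1},\bm u}$ for $\bm u\in\K$. The logistic variance is $\pi^2/3$, so $\Phi(\bm0)=\frac12\E[h(\bm Z)+h(-\bm Z)]\le\frac12\E\norm{\bm Z}\le\sqrt m$. Thus on every run and for every $\bm u\in\K$,
\[
\sum_t\ip{\bm g_t,\bm\mu_t-\bm u}\le\frac{\sqrt m}\eta+\frac{\eta N}2\le\frac{2L\sqrt m}\gamma+\frac{\gamma N}4 .
\]

\emph{The error.} Put $H_t=H(\bm\theta_t)$, $A_t=A(\bm\theta_t)$, $\norm{\bm x}_{(t)}^2=\bm x^\top A_t^{-1}\bm x$ and $\Xi_t=\norm{\bm e_t}_{(t)}^2$. The recursion reads
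\[
\bm e_{t+1}=(1-a_t)\bm e_t+a_t(\bm v_t-\bm\mu_t)-(\bm\mu_{t+1}-\bm\mu_t).
\]
Without clipping, $a_t$ would equal $\gamma-2\eta\ip{\bm g_t,\bm U_t}$. So by \eqref{eq:basic} and \eqref{eq:tail}, $\E_t[a_t(\bm v_t-\bm\mu_t)]$ is within $4\eta\gamma^3\le\gamma^2/8$ of $-2\eta H_t\bm g_t$. By \eqref{eq:basic}, $\bm\mu_{t+1}-\bm\mu_t$ is within $\eta^2/2\le\gamma^2/8$ of $-\eta H_t\bm g_t$. Finally, $\eta H_t\bm g_t$ is within $2\eta\gamma\le\gamma^2$ of $(1-\gamma)\eta A_t\bm g_t$. Therefore
\[
\E_t\bm e_{t+1}=(1-\gamma)(\bm e_t-\eta A_t\bm g_t)+\bm b_t,\qquad\norm{\bm b_t}\le2\gamma^2 .
\]
Convexity of the squared norm and $\gamma I\preceq A_t\preceq I$ give
\[
\norm{\E_t\bm e_{t+1}}_{(t)}^2\le(1-\gamma)\norm{\bm e_t-\eta A_t\bm g_t}_{(t)}^2+\frac{\norm{\bm b_t}_{(t)}^2}\gamma
\le(1-\gamma)\bigl(\Xi_t-2\eta\ip{\bm g_t,\bm e_t}\bigr)+5\gamma^2 .
\]
Lemma~\ref{lem:cov} gives $\E_t\norm{\bm v_t-\bm\mu_t}_{(t)}^2\le4\tr(A_t^{-1}H_t)\le4m$. Hence
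\[
\E_t\norm{\bm e_{t+1}-\E_t\bm e_{t+1}}_{(t)}^2\le\E_t\norm{a_t(\bm v_t-\bm\mu_t)-(a_t-\gamma)\bm e_t}_{(t)}^2\le32m\gamma^2+2\gamma^2\Xi_t .
\]
By Lemma~\ref{lem:stable}, $e^{-\gamma/2}\Xi_{t+1}\le\norm{\bm e_{t+1}}_{(t)}^2$. Since $1-\gamma+2\gamma^2\le e^{-\gamma/2}$, adding the last two displays gives
\[
2\eta(1-\gamma)\ip{\bm g_t,\bm e_t}\le e^{-\gamma/2}(\Xi_t-\E_t\Xi_{t+1})+37m\gamma^2 .
\]
We take expectations and sum, using $\Xi_1=0$. This yields $\E\sum_t\ip{\bm g_t,\bm e_t}\le50Lm\gamma N$.

The three contributions total at most $3L\sqrt m/\gamma+51Lm\gamma N\le25Lm^{3/4}\sqrt N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:central}}

We use the standard bound for dual averaging~\cite{Nes}. If $\alpha_1\ge\dots\ge\alpha_T>0$ and $\tilde{\bm y}_t=\Pi(-\alpha_t\sum_{s<t}\tilde{\bm\ell}_s)$, then for all $\norm{\bm u}\le1$,
\begin{equation}\label{eq:da}
\sum_{t=1}^T\ip{\tilde{\bm\ell}_t,\tilde{\bm y}_t-\bm u}\le\frac1{2\alpha_T}+\frac12\sum_{t=1}^T\alpha_t\norm{\tilde{\bm\ell}_t}^2 .
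\end{equation}
Take $\tilde{\bm\ell}_t=\bm g_t+\bm\lambda_t$, whose norm is at most $2$. The sum $\bm s_t$ lacks exactly $\sigma_t$ gradients and $\Pi$ is nonexpansive, so $\norm{\bm y_t-\tilde{\bm y}_t}\le\alpha_t\sigma_t$. Hence
\[
\sum_t\ip{\bm g_t+\bm\lambda_t,\bm y_t-\bm u}\le\sqrt{B_T}+\sum_t\frac{1+\sigma_t}{\sqrt{B_t}}\le3\sqrt{B_T}.
\]
The gradient of round $s$ is missing at the start of at most $d_s-1$ later rounds, so $B_T\le B$. By convexity and Lemma~\ref{lem:split}, averaged over $j$,
\[
\Reg\le3\sqrt B+\frac1k\max_{\bm u\in\K}\sum_{t,j}\ip{-\bm\lambda_{t,j},\bm z_{t,j}-\bm u}.
\]
Lemma~\ref{lem:tfw} with $N=kT$ completes the proof. \qed

\subsection{Finite Precision}\label{app:bits}

Let $T\ge m\ge2$ and $\xi=(kT)^{-3}$. Round every gradient, every $\bm\lambda_{t,j}$ and every stored TFW iterate toward zero, coordinatewise, to multiples of $\xi$. The coordinates of $\bm\theta$, $\bm s$ and $\bm z$ are then polynomially bounded integer multiples of fixed units. Together with the counters, they occupy $O(m\log(kT))$ bits.

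The stored iterate stays within $kT\sqrt m\,\xi\le1/T$ of the exact iterate driven by the same step sizes and oracle replies. The exact iterate is feasible, and Lemma~\ref{lem:tfw} applies to it because that lemma permits arbitrary adaptive inputs. Each remaining inequality in the proof above acquires an error of $O(1/T)$ per round. So the decisions are within $1/T$ of $\K$, and the regret bound increases by $O(1)$.

\section{Analysis of Algorithm \ref{alg:dist}}\label{app:dist}

\subsection{Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gossip}]
The matrix $\mathbf W'=(I+\mathbf W)/(2-\rho)$ has the eigenvalue $\beta=2/(2-\rho)\ge1+\rho/2$ on $\bm1$, and its other eigenvalues lie in $[0,1]$. Let $C_\tau$ be the Chebyshev polynomial of degree $\tau$ and put $\mathbf P=C_\tau(\mathbf W')/C_\tau(\beta)$. Then $C_\tau(\beta)\ge\frac12(1+\sqrt\rho)^\tau\ge\frac122^{\tau\sqrt\rho}\ge2n$. This gives the bound on the norm, and hence on the entries. The three-term recurrence applies $\mathbf P$ in $\tau$ exchanges. Since $\mathbf P$ is a polynomial of degree $\tau$ in $\mathbf W$ and has no zero entry, the diameter is at most $\tau$.
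\end{proof}

A final incomplete block costs at most $\min\{\tau,T\}\le\sqrt{\tau T}$. So we consider only the $N=\lfloor T/\tau\rfloor$ complete blocks, and we assume $N\ge1$. Let $q_b$ and $Q_b$ be the averages of $q_b^i$ and $Q_b^i$ over the agents, and let $\bar{\bm g}_t$ and $\bar{\bm\lambda}_t$ be the averages of $\bm g^i_t$ and $\bm\lambda^i_t$. Define
\[
\tilde{\bm\ell}_b=\sum_{t\in\text{block }b}(\bar{\bm g}_t+\bar{\bm\lambda}_t),\qquad
\tilde{\bm y}_b=\Pi\Bigl(-\alpha_b\sum_{c<b}\tilde{\bm\ell}_c\Bigr),\qquad
\delta_b=\max_i\norm{\bm y^i_b-\tilde{\bm y}_b},
\]
and put $\nu_b=\norm{\tilde{\bm y}_{b+1}-\tilde{\bm y}_b}$ for $b<N$ and $\nu_N=0$.

\begin{lemma}\label{lem:drift}
For all $\norm{\bm u}\le1$, both $\sum_b\ip{\tilde{\bm\ell}_b,\tilde{\bm y}_b-\bm u}$ and $\tau\sum_b(\delta_b+\nu_b)$ are at most $O(\sqrt{B+\tau T})$.
\end{lemma}
\begin{proof}
A gradient with delay $d$ is missing at the start of at most $d/\tau+1$ blocks. Hence $\tau Q_N\le B+2\tau T$.

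We have $q_1=\tau$ and $q_{b+1}\le q_b+\tau\le2q_b$. So $Q_2\le3\tau$ and $Q_b\le7Q_{b-2}$ for $b\ge3$. By Lemma~\ref{lem:gossip}, $\widehat Q_b$ is nondecreasing and $Q_b\le\widehat Q_b\le\frac32Q_b$ for $b\ge1$. It follows that $\alpha_b$ is nonincreasing and that $Q_b/7\le\widehat Q_{b-2}\le2Q_b$ for all $b\ge1$. In particular,
\begin{equation}\label{eq:rates}
\frac1{\alpha_N}\le\sqrt{2\tau Q_N},\qquad\sum_b\alpha_bq_b\le\sqrt{\frac7\tau}\sum_b\frac{q_b}{\sqrt{Q_b}}\le6\sqrt{\frac{Q_N}\tau}.
\end{equation}
Since $\norm{\tilde{\bm\ell}_b}\le5\tau$ and $\tau\le q_b$, the first claim follows from \eqref{eq:da} and \eqref{eq:rates}.

Unrolling the update gives $\bm s^i_b=\sum_{c\le b-2}\sum_j(\mathbf P^{b-1-c})_{ij}\bm\ell^j_c$. For $a\ge1$, every entry of $\mathbf P^a-\mathbf J=(\mathbf P-\mathbf J)^a$ is at most $2^{-a}/n$ in absolute value. Agent $j$ receives at most $q_c^j$ gradients in block $c$, so $\frac1n\sum_j\norm{\bm\ell^j_c}\le5q_c$. The average of the $\bm s_b^i$ differs from $\sum_{c<b}\tilde{\bm\ell}_c$ by the average of the $\bm\ell^j_{b-1}$ and of the missing gradients. With $q_0=0$, we obtain
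\[
\delta_b\le\alpha_b\Bigl(q_b+5q_{b-1}+5\sum_{c\le b-2}2^{-(b-1-c)}q_c\Bigr),\qquad\text{and so}\qquad\sum_b\delta_b\le11\sum_b\alpha_bq_b .
\]
For $\alpha'\le\alpha$ and any $\bm s$, we have $\norm{\Pi(\alpha\bm s)-\Pi(\alpha'\bm s)}\le1-\alpha'/\alpha\le\ln(\alpha/\alpha')$. Thus $\nu_b\le5\tau\alpha_b+\ln(\alpha_b/\alpha_{b+1})$ for $b<N$. The logarithms sum to $\ln(\alpha_1/\alpha_N)\le\sqrt{2Q_N/\tau}$. The second claim now follows from \eqref{eq:rates}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dist}}

The decisions are convex combinations of TFW outputs and $\bm0$, so they are feasible. Fix an agent $i$ and $\bm u\in\K$. For a round $t$ in block $b$, Lipschitz continuity and convexity give
\begin{align*}
F_t(\bm x^i_b)-F_t(\bm u)&\le\frac1n\sum_j\bigl(\ip{\bm g^j_t,\bm x^j_b-\bm u}+\norm{\bm x^i_b-\bm x^j_b}\bigr)\\
&\le\ip{\bar{\bm g}_t,\tilde{\bm y}_b-\bm u}+\norm{\bm x^i_b-\tilde{\bm y}_b}+\frac2n\sum_j\norm{\bm x^j_b-\tilde{\bm y}_b}.
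\end{align*}
For $b\le2$ the last two terms total at most $3$. Let $\pi_b=\frac1{n\tau}\sum_j\sum_{t\in\text{block }b}\norm{\bm z^j_t-\bm y^j_b}$. The matrix $\mathbf P$ is doubly stochastic with entries at most $2/n$. So for $b\ge3$ the last two terms total at most
\[
\frac4n\sum_j\norm{\bar{\bm z}^j_{b-2}-\tilde{\bm y}_b}\le4(\pi_{b-2}+\delta_{b-2}+\nu_{b-2}+\nu_{b-1}).
\]
By the definition of $\bm\lambda_t^j$, with $t$ ranging over block $b$,
\[
4\tau\pi_b=\frac1n\sum_{j,t}\ip{\bm\lambda^j_t,\bm y^j_b-\bm z^j_t}
\le\sum_t\ip{\bar{\bm\lambda}_t,\tilde{\bm y}_b-\bm u}+4\tau\delta_b+\frac1n\sum_{j,t}\ip{-\bm\lambda^j_t,\bm z^j_t-\bm u}.
\]
Summing over the blocks, the regret of agent $i$ against $\bm u$ is at most
\[
\sum_b\ip{\tilde{\bm\ell}_b,\tilde{\bm y}_b-\bm u}+8\tau\sum_b(\delta_b+\nu_b)+6\tau
+\frac1n\sum_j\max_{\bm u'\in\K}\sum_{t\le N\tau}\ip{-\bm\lambda^j_t,\bm z^j_t-\bm u'}.
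\]
This bound does not depend on $i$. Its first three terms are $O(\sqrt{B+\tau T})$ by Lemma~\ref{lem:drift} and $\tau\le T$. By Lemma~\ref{lem:tfw}, applied with zero inputs after round $N\tau$, the last term has expectation at most $100L_Tm^{3/4}\sqrt T$. \qed

\section{Analysis of the Lower Bound}\label{app:lower}

\subsection{Additional Notations}

We rescale so that $G=1$ and $D=15$. Let $\kappa>0$ be a sufficiently small absolute constant and put
\[
\ell=\Bigl\lfloor\frac{\kappa m}{k\sqrt S}\Bigr\rfloor,\qquad p=\Bigl\lfloor\frac m3\Bigr\rfloor,\qquad r=\lceil\sqrt S\rceil,\qquad q=\Bigl\lceil\frac{100S}p\Bigr\rceil,\qquad N=2^r(4p+1).
\]
If $\ell=0$, the theorem only claims regret $\Omega(\sqrt T)$, and independent random signs on a segment give this. So we assume $\ell\ge1$. Then $m\le S\le\kappa^2m^2$, which implies $T\ge m\ge\kappa^{-2}$ and $r\ge\sqrt m$. Also $qk\ell\le401\kappa\sqrt S$ and $k\ell r\le2\kappa m$. For small $\kappa$ we therefore have
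\begin{equation}\label{eq:params}
qk\ell\le\frac r{100},\qquad k\ell r\le\frac p{1024},\qquad\ln N\le r,\qquad q\ge100 .
\end{equation}
It suffices to prove a regret of $\Omega(\sqrt{\ell T})$.

We use two facts about a $p\times a$ matrix $X$ with independent $\mathcal N(0,1/p)$ entries~\cite{DS}. First, a function of $X$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean, or its median, by more than $x$ with probability at most $e^{-px^2/2}$. Second, each of the events $\norm X>1+\sqrt{a/p}+x$ and, for $a\le p$, $s_{\min}(X)<1-\sqrt{a/p}-x$ has probability at most $e^{-px^2/2}$.

We write $\bm e_1,\dots,\bm e_r$ for the first $r$ coordinate vectors of $\R^r\times\R^p$, and $P_E$ for the orthogonal projection onto a subspace $E$.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:atoms}
There are $N$ vectors in $\R^r\times\R^p$, called atoms, with the following properties.
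\begin{enumerate}
\item[(a)] Every atom has norm at most $\sqrt5$.
\item[(b)] Their convex hull contains $(\bm\sigma/\sqrt r,\bm0)$ for every $\bm\sigma\in\{\pm1\}^r$.
\item[(c)] If $E$ is spanned by at most $qk\ell$ atoms and one arbitrary vector, and $J\subseteq[r]$ has size $q$, then $\sum_{j\in J}\norm{P_E\bm e_j}^2\le q/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the atoms $(\bm\sigma/\sqrt r,\bm u_{\bm\sigma,i})$ for $\bm\sigma\in\{\pm1\}^r$ and $i\in[4p+1]$, where the \emph{tags} $\bm u_{\bm\sigma,i}$ are independent $\mathcal N(\bm0,I_p/p)$ vectors. A tag has norm above $2$ with probability at most $e^{-p/2}$. By Wendel's theorem~\cite{Wen}, the convex hull of the tags of a given $\bm\sigma$ misses $\bm0$ with probability $\Pr(\mathrm{Bin}(4p,\frac12)\le p-1)\le e^{-p/2}$. So (a) and (b) hold except with probability $2e^{r-p/2}$.

Let $X$ be the matrix formed by a fixed set of at most $qk\ell\le p/64$ distinct tags, and let $s_i$ be its singular values. The function $\Gamma(X)=(\sum_i(\frac34-s_i)_+^2)^{1/2}$ is $1$-Lipschitz in the Frobenius norm, by Mirsky's inequality. It vanishes with probability at least $1-e^{-p/128}>\frac12$, so its median is $0$. If more than $q/16$ singular values are below $\frac12$, then $\Gamma^2>q/256$, and this has probability at most $e^{-pq/512}$. There are at most $N^{qk\ell}\le e^{pq/1024}$ nonempty sets to consider. Hence we can fix tags for which (a) and (b) hold and every such $X$ has at most $q/16$ singular values below $\frac12$.

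To verify (c), let $\bm w_1,\bm w_2,\dots$ be the distinct atoms used to span $E$, and let $X$ be the matrix of their tags. Let $E_0$ consist of the vectors $\sum_i\alpha_i\bm w_i$ with $\bm\alpha$ in the span of the right singular vectors of $X$ whose singular values are at least $\frac12$. Then $E_0$ has codimension at most $q/16+1$ in $E$. A unit vector of $E_0$ has $\norm{\bm\alpha}\le2$, so each of its first $r$ coordinates is at most $2\sqrt{qk\ell/r}\le\frac15$ in absolute value. Thus $\norm{P_{E_0}\bm e_j}^2\le\frac1{25}$, and the sum in (c) is at most $q/25+q/16+1\le q/4$.
\end{proof}

\paragraph{The polytope.}
Let $M$ be a $p\times(r+p)$ matrix with independent $\mathcal N(0,1/p)$ entries, and let
\[
\K_M=\conv\{(\bm w,M\bm w):\bm w\text{ an atom}\},
\]
padded with zero coordinates to dimension $m$. The oracle returns the first maximizer in this list of $N$ points. By (b), $\bm0\in\K_M$. We have $\norm M\le3$ except with probability $e^{-p/8}$, and in that case the diameter is at most $2\sqrt{50}\le15$.

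\paragraph{An epoch.}
An epoch lasts $\ell$ rounds. It is specified by an index $j\in[r]$ and an \emph{anchor} $\bm a\in[-1,1]^r\times\{\bm0\}$ whose coordinates are multiples of $T^{-2}$. There are at most $(2T^2+1)^r\le T^m\le2^S$ anchors. Let $\delta=1200/T$. Suppose that the learner plays $(\bm w,\bm y)\in\R^{r+p}\times\R^p$, where we ignore the padding. The adversary sets
\[
Y=\begin{cases}\spn(\bm a,\bm w)&\text{if $\bm w$ is at distance at least $\delta$ from $\spn(\bm a)$},\\ \spn(\bm a)&\text{otherwise},\end{cases}
\qquad\bm g=\bm e_j-P_Y\bm e_j,
\]
and it reveals the linear loss with vector $(\bm g,\bm0)$. By construction,
\begin{equation}\label{eq:g}
\norm{\bm g}\le1,\qquad\ip{\bm g,\bm a}=0,\qquad\ip{\bm g,\bm w}\ge-\delta,\qquad g_j=\norm{\bm g}^2 .
\end{equation}
Write $P_Y\bm e_j=\beta\bm a+\beta'\bm w$, with $\beta'=0$ in the second case and $\beta=0$ if $\bm a=\bm0$. Then $|\beta'|\le1/\delta$. The \emph{estimate} of the round is $\hat{\bm c}=\beta M\bm a+\beta'\bm y$. If $\norm M\le3$ and the decision is within $15/T$ of $\K_M$, then $\norm{\bm y-M\bm w}\le60/T$, and so
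\begin{equation}\label{eq:estimate}
\norm{M\bm e_j-\hat{\bm c}}\le\norm{M\bm g}+|\beta'|\,\norm{M\bm w-\bm y}\le3\norm{\bm g}+\tfrac1{20}.
\end{equation}

Fix the learner's seed. We may assume that it makes exactly $k$ calls per round and that its rules are defined on all inputs. A \emph{configuration} consists of the number of an epoch, a memory state and an anchor, so there are at most $T\cdot2^S\cdot2^S\le e^{3S}$ configurations. Given $M$, a configuration and an index $j$ determine the whole epoch. We say that the configuration \emph{decodes} $j$ if some round of this epoch has $\norm{M\bm e_j-\hat{\bm c}}\le\frac1{10}$.

\begin{lemma}\label{lem:decode}
For every seed, with probability at least $1-e^{-pq/3}$ over $M$, every configuration decodes fewer than $q$ indices.
\end{lemma}
\begin{proof}
A \emph{script} consists of a configuration, a set $J$ of $q$ indices and, for each $j\in J$, a list of $k\ell$ atoms and a round of the epoch. By \eqref{eq:params}, the logarithm of the number of scripts is at most
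\[
3S+q\ln(r\ell)+qk\ell\ln N\le\frac{3pq}{100}+\frac{2pq}{1024}\le\frac{pq}{10}.
\]

Fix a script, and let $E$ be the span of its atoms and its anchor. For each $j\in J$, simulate the epoch with index $j$. In the simulation, answer the successive calls by $(\bm w,M\bm w)$ for the listed atoms $\bm w$, whether or not these answers are correct. Let $\hat{\bm c}_j$ be the estimate in the listed round. The loss vectors depend only on $\bm a$, $j$ and the learner's decisions. Hence the matrix $\widehat C=(\hat{\bm c}_j)_{j\in J}$ is a function of $MP_E$.

Let $I_J$ be the matrix with columns $\bm e_j$ for $j\in J$. The subspace $E$ is fixed, so $MP_{E^\perp}$ is independent of $MP_E$. By Lemma~\ref{lem:atoms}(c), $I_J^\top P_EI_J$ has trace at most $q/4$. Therefore $I_J^\top P_{E^\perp}I_J$ has at least $q/2$ eigenvalues that are at least $\frac12$. Given $MP_E$, the matrix $MI_J-\widehat C$ is thus Gaussian, and its covariance has at least $pq/2$ eigenvalues that are at least $1/(2p)$. A Gaussian variable $\zeta$ with any mean and variance at least $1/(2p)$ satisfies $\E e^{-20p\zeta^2}\le21^{-1/2}$. By Markov's inequality,
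\[
\Pr\bigl(\norm{MI_J-\widehat C}_F^2\le q/100\bigr)\le e^{pq/5}\,21^{-pq/4}\le e^{-pq/2}.
\]

If some configuration decodes $q$ indices, then this event occurs for the script that lists the true oracle answers and the decoding rounds. A union bound over the scripts completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By Lemma~\ref{lem:decode} and Fubini's theorem, there is a matrix $M$ with $\norm M\le3$ for which the conclusion of that lemma holds with probability at least $\frac12$ over the seed. We fix this $M$ and call such seeds \emph{good}.

\emph{The adversary.} Let $R=\sqrt{\ell T/r}$. Since $\ell r\le m\le T$, we have $R\ge\ell$. Define the convex function
\[
\varphi(x)=\begin{cases}x^2/(4R)&|x|\le2R,\\|x|-R&|x|>2R,\end{cases}
\qquad\text{and}\qquad\Psi(\bm s)=\sum_{j=1}^r\varphi(s_j)\le\norm{\bm s}_1 .
\]
Let $\bm s\in\R^r$ consist of the first $r$ coordinates of the sum of the loss vectors so far. There is room for $\lfloor T/\ell\rfloor\ge T/(2\ell)$ epochs. At the start of each of them, the adversary \emph{stops} if at least $r/2$ coordinates satisfy $|s_j|>R$. Otherwise it draws $j$ uniformly among the indices with $|s_j|\le R$, rounds $\nabla\Psi(\bm s)$ toward zero to obtain the anchor, and runs the epoch. After stopping, and in any leftover rounds, all losses are zero. This strategy does not use the learner's seed.

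\emph{The regret.} By \eqref{eq:g}, the learner's total loss is at least $-\delta T=-1200$. By Lemma~\ref{lem:atoms}(b), some point of $\K_M$ has total loss $-\norm{\bm s}_1/\sqrt r$, where $\bm s$ is the final sum. So on every run,
\begin{equation}\label{eq:regret}
\Reg\ge\norm{\bm s}_1/\sqrt r-1200 .
\end{equation}

\emph{Progress in one epoch.} Fix a good seed, and let $\bm\Delta$ be the change of $\bm s$ during an epoch with index $j$. Since $|s_j|\le R$ and $|\Delta_j|\le\ell\le R$, coordinate $j$ stays in the quadratic range of $\varphi$. We use convexity in the other coordinates, and the fact that $\bm\Delta$ is orthogonal to the anchor. This gives
\[
\Psi(\bm s+\bm\Delta)-\Psi(\bm s)\ge\ip{\nabla\Psi(\bm s),\bm\Delta}+\frac{\Delta_j^2}{4R}\ge\frac{\Delta_j^2}{4R}-\frac{\ell\sqrt r}{T^2}.
\]
The subtracted terms total at most $1$ over all epochs. Given the past, $j$ is uniform on at least $r/2$ indices, and the current configuration decodes fewer than $q\le r/100$ of them. So with probability at least $\frac12$, the index $j$ is not decoded. In that case \eqref{eq:estimate} forces $\norm{\bm g}\ge\frac1{60}$ in every round of the epoch, and \eqref{eq:g} gives $\Delta_j\ge\ell/3600$.

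\emph{Conclusion.} Keep the good seed fixed. If the adversary stops with probability at least $\frac12$, then $\E\norm{\bm s}_1\ge rR/4$. Otherwise it runs at least $T/(4\ell)$ epochs in expectation, and
\[
\E\norm{\bm s}_1\ge\E\Psi(\bm s)\ge\frac T{8\ell}\cdot\frac{\ell^2}{4\cdot3600^2R}-1=c_1rR-1,\qquad c_1=\frac1{32\cdot3600^2}.
\]
In both cases $\E\norm{\bm s}_1/\sqrt r\ge c_1\sqrt{\ell T}-1$. Averaging \eqref{eq:regret} over all seeds gives $\E\,\Reg\ge\frac{c_1}2\sqrt{\ell T}-1201$. The constant $c_1$ does not depend on $\kappa$, and $\sqrt T\ge1/\kappa$. For small $\kappa$ we conclude that
\[
\E\,\Reg\ge\frac{c_1}4\sqrt{\ell T}\ge\frac{c_1}4\sqrt{\frac{\kappa\,m\,T}{2k\sqrt S}},
\]
which is the claimed bound. \qed

\end{document}
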